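\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\def\R{\mathbb{R}}
\def\U{\mathcal{U}}
\def\dd{\mathrm{d}}
\def\eps{\varepsilon}
\def\leqs{\leqslant}
\def\geqs{\geqslant}

\title{\bf Persistent Blow-up of the Path-Lifting Equation for an Analytic Bracket-Generating System}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The homotopy continuation method solves a motion planning problem by lifting a path from the state space to the control space, using the Moore--Penrose inverse of the differential of the endpoint map. We show that the bracket-generating condition does not imply the convergence of this method, even for generic initial controls and generic paths. We construct a complete, real-analytic, bracket-generating driftless system with three inputs on $\R^4$ whose critical values lie on a single curve, and whose path-lifting equation in $L^2$ blows up for a nonempty open set of pairs (initial control, path). These paths consist of regular values and include straight segments. The system is highly degenerate along a hypersurface; no claim is made about generic vector fields or compact state spaces.
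\end{abstract}

\section{Introduction}\label{S1}

A map with surjective differential lifts short paths. Whether it lifts long ones depends on how the differential degenerates at infinity. Let $\U$ be a Hilbert space, $F:\U\to\R^n$ a $C^2$ map, and $G(u):=\dd F|_u\dd F|_u^*$ its \emph{Gramian}. The point $u$ is \emph{regular} if $G(u)$ is invertible and \emph{singular} otherwise. Images of singular points are \emph{critical values}, and all other points of $\R^n$ are \emph{regular values}. Given a $C^1$ path $\gamma:[0,1]\to\R^n$ and a regular $u^0\in F^{-1}(\gamma(0))$, the \emph{path-lifting equation} (PLE) is
\begin{equation}\label{ple}
u'(s)=\dd F|^*_{u(s)}G(u(s))^{-1}\gamma'(s),\qquad u(0)=u^0 .
\end{equation}
It selects the velocity of least norm that maintains $F(u(s))=\gamma(s)$. It is therefore independent of the coordinates on $\R^n$ and invariant under reparametrization of $\gamma$. We recall the form that the Hadamard--L\'evy theorem takes in this setting \cite{pl,ra}.

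\begin{theorem}[Hadamard--L\'evy criterion]\label{hl}
Suppose that every $u\in F^{-1}(\gamma([0,1]))$ is regular and satisfies
\begin{equation}\label{hlb}
\|G(u)^{-1}\|\leqs\beta(\|u\|)^2,
\end{equation}
where $\beta$ is positive, continuous and non-decreasing, with $\int_0^\infty\dd r/\beta(r)=\infty$. Then \eqref{ple} has a solution on $[0,1]$ for every $u^0\in F^{-1}(\gamma(0))$.
\end{theorem}

Sussmann \cite{su93} made \eqref{ple} the basis of a motion planning algorithm, the \emph{homotopy continuation method} (HCM). Consider a smooth driftless system
\begin{equation}\label{sys}
\dot x(t)=\sum_{i=1}^m u_i(t)Y_i(x(t)),\qquad x(0)=x_0\in\R^n .
\end{equation}
We call it \emph{complete} if, from any initial point, every integrable control produces a trajectory defined on all of $[0,1]$. Its \emph{endpoint map} $F(u):=x(1)$ is then smooth on $\U=L^2([0,1],\R^m)$. If the system is \emph{bracket generating}, that is, if the $Y_i$ and their iterated brackets span $\R^n$ at each point, then $F$ is onto by the Chow--Rashevskii theorem. To reach a target $x_1$, the HCM picks a control $u^0$, joins $F(u^0)$ to $x_1$ by a path, and integrates \eqref{ple}. Its basic convergence result is the following.

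\begin{theorem}[Sussmann \cite{su93}; see also Chitour \cite{ch06}]\label{sbg}
Let \eqref{sys} be complete, with everywhere independent vector fields. Assume the strong bracket-generating condition: for every $a\in\R^m\setminus\{0\}$, the fields $Y_i$ and $[\sum_j a_jY_j,Y_i]$ span $\R^n$ at each point. Then \eqref{ple} has a solution on $[0,1]$ for every path avoiding $x_0$ and every $u^0\in F^{-1}(\gamma(0))$.
\end{theorem}

Further convergence results cover particular classes of systems and suitably restricted paths \cite{cs,ch02,chch}, and the method has been implemented for rolling bodies \cite{acl}. Chitour, Jean and Long \cite{cjl} point out that convergence is known only under restrictive assumptions, and locate the difficulty in the singular controls. For step-two nilpotent systems, Gassiat and Suciu \cite{gs} obtain a bound of the form \eqref{hlb} after shifting the controls by a white noise; for more general systems their results do not exclude escape to infinity. Most recently, Chitour, Ji and Tr\'elat \cite{cjt} have proposed replacing \eqref{hlb} by conditions on the second differential of $F$, in order to lift paths up to a critical value.

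Behind these works lies the question of what remains of Theorem \ref{sbg} under the bracket-generating condition alone. Success for all data cannot be expected, since a lift may run into a singular control. But the user chooses both $u^0$ and $\gamma$, and can perturb them. The natural hope is thus the following.

\medskip
\noindent{\bf Question.} {\it For a complete bracket-generating system, is the PLE globally solvable for a dense set of pairs $(u^0,\gamma)$? Is this true at least when the system is analytic and its critical values are so few that a generic path avoids them?}
\medskip

The successful pairs form an open set, so density would mean generic convergence. There is a good reason to expect it. A generic path misses any obstacle of codimension two, while a bracket-generating system has no invariant hypersurface that could act as a wall. The recent counterexamples to the Sard conjecture \cite{lrt,wz} do not decide the matter: they produce many critical values, but a lift may pass over a critical value through a regular control.

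In this paper we answer both parts of the question negatively. We construct an analytic system on $\R^4$ whose critical values lie on one curve, together with a hypersurface $H$ made of regular values and transverse to the distribution. The system crosses $H$ without difficulty. Yet, for an open set of initial controls and paths, the solution of the PLE tends to infinity exactly when the path reaches $H$. To our knowledge, no failure of the HCM that persists under perturbation of both data was known for a complete bracket-generating driftless system.

Section \ref{S2} states the results and outlines the proof. Section \ref{S3} constructs the system. Section \ref{S4} estimates its endpoint map and derives differential inequalities along the PLE, from which the main theorem is deduced in Section \ref{S5}. Section \ref{S6} draws consequences for Newton's method, for Hadamard--L\'evy estimates and for regularization.

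\section{Main Results}\label{S2}

\subsection{Notations and main theorems}

A prime denotes differentiation with respect to the continuation parameter $s$, and $t\in[0,1]$ is the time of the control system. For functions of $t$, $\|\cdot\|$ is the $L^2$ norm. We write $a\asymp b$ when $a/b$ stays between two positive constants. Analytic means real-analytic. The space of data of the HCM is
\[
\mathcal P:=\big\{(u^0,\gamma)\in\U\times C^1([0,1],\R^n)\ \big|\ F(u^0)=\gamma(0)\big\},
\]
with the topology induced by $L^2\times C^1$.

\begin{theorem}\label{t1}
There exist analytic vector fields $Y_1,Y_2,Y_3$ on $\R^4$, a point $x_0$, an open set $\Omega\subset\R^4$, and analytic coordinates $(\theta,z,w,y)$ mapping $\Omega$ onto a ball centered at the origin, with the following properties, where $H:=\{y=0\}\subset\Omega$.
\begin{enumerate}
\item[(i)] The $Y_i$ are everywhere independent, and \eqref{sys} is complete and bracket generating.
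\item[(ii)] The critical values of $F$ are contained in a properly embedded curve disjoint from $\Omega$.
\item[(iii)] Let $\gamma:[0,1]\to\Omega$ be any $C^1$ path such that, for some $s_*\in(0,1)$,
\begin{equation}\label{cross}
\gamma(s_*)\in H,\qquad \dd y(\gamma'(s_*))<0<\dd z(\gamma'(s_*)).
\end{equation}
For every $s_0<s_*$ close enough to $s_*$, there is $u^0\in F^{-1}(\gamma(s_0))$ such that the solution of the PLE with $u(s_0)=u^0$ exists on $[s_0,s_*)$ and satisfies
\[
\|u(s)\|\asymp(s_*-s)^{-4}.
\]
\item[(iv)] The same conclusion holds for every pair $(\tilde u^0,\tilde\gamma)$ with $F(\tilde u^0)=\tilde\gamma(s_0)$ that is close enough to $(u^0,\gamma)$ in $L^2\times C^1$, with $s_*$ replaced by the first time after $s_0$ at which $\tilde\gamma$ meets $H$.
\end{enumerate}
\end{theorem}

Restricting $\gamma$ to $[s_0,1]$ and reparametrizing gives the answer to the Question.

\begin{corollary}\label{c1}
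For the system of Theorem \ref{t1}, there is a nonempty open subset of $\mathcal P$ on which $\gamma$ consists of regular values and the solution of \eqref{ple} tends to infinity in $L^2$ before $s=1$.
\end{corollary}

\begin{remark}
Being open, this set contains smooth data, and it has positive probability under any law with full support in $\mathcal P$. Adding independent integrators $\dot x_j=u_j$ decouples the PLE, so Corollary \ref{c1} also holds for a system with $n-1$ inputs on $\R^n$, for every $n\geqs4$. The paths in question do have continuous lifts, since the endpoint map is a Hurewicz fibration \cite{bl}. It is the least-norm lift that fails.
\end{remark}

\subsection{Brief outline of the proof}

The trajectories that we study follow an orbit of $Y_1$ for a long flow time $L$. The fields $Y_2,Y_3$ act appreciably only near its two ends. In between, three transverse coordinates keep nearly constant values $1/L$, $\bar w$, $\bar y$, and the final value of $z$ is essentially
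\[
z=f(1/L,\bar w,\bar y)\approx\bar w-1/L .
\]
There is thus a cheap way to increase $z$, which is to increase $\bar w$, and an expensive one, which is to increase $L$. We give $f$ a very fine corrugation in $w$, present when $L\leqs\bar y^{-4}$ and absent when $L\geqs2\bar y^{-4}$. It hardly changes the values of $f$, but it blocks the cheap way for a method that sees only first derivatives. Since $\bar y$ stays comparable to the $y$-coordinate of $\gamma$, the PLE must keep $L\asymp y^{-4}$. The terms that make the system bracket generating near $H$ would offer a third way, but they carry a high power of $y$ and remain negligible.

The proof has three parts:
\begin{enumerate}
\item realize this mechanism in an analytic system (Proposition \ref{psys});
\item approximate $F$ by an explicit map and reduce the PLE to inequalities for $L$ and $\bar w$ (Lemma \ref{lapp}, Proposition \ref{pred});
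\item show that the PLE stays in the region where this reduction is valid (Proposition \ref{pblow}).
\end{enumerate}
Two ingredients have classical sources. The long orbits come from gluing two flow boxes, as for the Reeb foliation of the plane \cite{hr}. The pinning of a gradient flow by a small rapid oscillation is known from the theory of wiggly energies \cite{acj}. The general strategy of building a prescribed function into an endpoint map is also that of \cite{lrt}, with a different function and a different purpose.

\section{Construction of the System}\label{S3}

We use three classical results.
\begin{itemize}
\item (Whitney \cite{wh}) Let $g$ be smooth on an open set $O\subset\R^d$. Given a locally finite family of compact sets $Q_j\subset O$, integers $k_j$ and numbers $\epsilon_j>0$, there is an analytic $\tilde g$ on $O$ with $\|g-\tilde g\|_{C^{k_j}(Q_j)}<\epsilon_j$ for all $j$.
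\item (Cartan's Theorem B \cite{ca}) If $\varphi\not\equiv0$ is analytic on $\R^d$ and $g$ is analytic near $\{\varphi=0\}$, there is an analytic $\tilde g$ on $\R^d$ such that $(g-\tilde g)/\varphi$ is analytic near $\{\varphi=0\}$.
\item (Grauert \cite{gr}) Two diffeomorphic analytic manifolds, Hausdorff and second countable, are analytically diffeomorphic.
\end{itemize}

\subsection{The corrugated function}

Subscripts on $f$, $W$ and $T$ denote partial derivatives.

\begin{lemma}\label{lf}
There exist $C,\mu_*>0$ and an analytic function $f(\mu,w,y)=w-\mu+W(\mu,w,y)$ on $\{\mu>0,\ y>0\}\subset\R^3$ such that:
\begin{enumerate}
\item[\rm(f1)] $|W|+|W_\mu|+|W_y|\leqs\frac1{10}\min(\mu^{20},1)$ and $|f_w|\leqs4$. For $\mu\leqs1$, one has $|f_{w\mu}|+|f_{wy}|\leqs C\mu^{-1}$ and $|\dd^2f|\leqs C\mu^{-22}$.
\item[\rm(f2)] $f_w\geqs\frac12$ whenever $y^4\geqs2\mu$.
\item[\rm(f3)] For $0<\mu_1\leqs\mu_*$, every open interval of length $\mu_1$ contains a point $w_*$ such that $f_w(\mu,w_*,y)\leqs-\frac12$ whenever $y^4\leqs\mu\leqs\mu_1$.
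\end{enumerate}
\end{lemma}

\begin{proof}
Let $\psi$ be smooth and non-increasing, equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. The functions $\psi_k(\mu):=\psi(2^k\mu)-\psi(2^{k+1}\mu)\geqs0$ are supported in $[2^{-k-1},2^{1-k}]$, and $\sum_{k\geqs k_0}\psi_k(\mu)=\psi(2^{k_0}\mu)$. Set
\[
W^0:=-2\,\psi(y^4/\mu)\sum_{k\geqs k_0}\psi_k(\mu)\,2^{-22k}\sin(2^{22k}w),\qquad \mu_*:=2^{-k_0}.
\]
Differentiation gives $|W^0|+|W^0_\mu|+|W^0_y|\leqs C\mu^{21}$, $|W^0_w|\leqs2$, and the required bounds on second derivatives, with $C$ independent of $k_0$. Since $W^0=0$ for $\mu\geqs2\mu_*$, the first sum is at most $\frac1{20}\min(\mu^{20},1)$ when $k_0$ is large. Also $W^0=0$ when $y^4\geqs2\mu$.

Given $\mu_1\leqs\mu_*$, let $k_1$ be the least integer with $2^{-k_1}\leqs2\mu_1$. For $\mu\leqs\mu_1$, only indices $k\geqs k_1$ occur in the sum. Hence $W^0_w=-2$ when $y^4\leqs\mu\leqs\mu_1$ and $w\in2\pi2^{-22k_1}\mathbb Z$. The spacing of this lattice is at most $2\pi(2\mu_1)^{22}<\mu_1$.

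Finally, by Whitney's theorem, take $W$ analytic such that all derivatives of $W-W^0$ of order at most two are bounded by $\frac1{100}\min(\mu^{20},1)$.
\end{proof}

\subsection{The state space}

For $\mu,y>0$, define
\[
T(\mu,y):=\frac1\mu+\frac1y\,e^{-y/\mu}.
\]
The inequality $e^{-x}\geqs1-x$ and differentiation give
\begin{equation}\label{T}
T\geqs\max(1/\mu,1/y),\qquad T_\mu<0,\qquad T_y<0,\qquad |T_\mu|+|T_y|\leqs3T^2 .
\end{equation}
Let $M^-$ and $M^+$ be two copies of $\R^4$, with coordinates $(\tau,\mu,w,y)$ and $(\theta,z,w,y)$. By (f1), the map $\mu\mapsto w-f(\mu,w,y)$ tends to $0$ with $\mu$ and has derivative in $[0.9,1.1]$. Therefore
\begin{equation}\label{Psi}
\Psi(\tau,\mu,w,y):=\big(\tau-T(\mu,y),\,f(\mu,w,y),\,w,\,y\big)
\end{equation}
is an analytic diffeomorphism from $\{\mu>0,y>0\}\subset M^-$ onto $\{z<w,y>0\}\subset M^+$. Let $M$ be obtained by gluing $M^-$ to $M^+$ along $\Psi$. The functions $w,y$ are globally defined on $M$. On the overlap, put
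\[
r:=\tfrac12(\tau+\theta)=\tau-\tfrac12T=\theta+\tfrac12T .
\]
In either chart, $T\to\infty$ at the boundary of the overlap. So $r$ extends to a continuous map $M\to[-\infty,\infty]$, equal to $-\infty$ on $M^-\setminus M^+$ and to $+\infty$ on $M^+\setminus M^-$.

\begin{lemma}
The manifold $M$ is analytically diffeomorphic to $\R^4$.
\end{lemma}

\begin{proof}
Two points that do not lie in a common chart are separated by $r$, so $M$ is Hausdorff. In $M^-$, a line of direction $(1,1,0,1)$ meets the overlap in a half-line. Along it, by \eqref{T}, $r$ increases from $-\infty$ to $+\infty$ with positive derivative. Hence $\{r=0\}$ is a smooth graph over a hyperplane, and $\{r\leqs0\}$ is diffeomorphic to a closed half-space.

In $M^+$, use lines of direction $(-1,-1,0,1)$. Along them $y$ increases, and so does $\mu$, at the rate $(1+f_y)/|f_\mu|$. Thus $r$ decreases from $+\infty$ to $-\infty$ with negative derivative, and $\{r\geqs0\}$ is also a closed half-space. It follows that $M$ is diffeomorphic to $\{r=0\}\times\R\cong\R^4$, and Grauert's theorem applies.
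\end{proof}

From now on we work on $M$, and $x_0$ is the origin of $M^-$.

\subsection{The vector fields}

Let $b(\tau):=e^{-\tau^2}$ and $B(\tau):=\tau b(\tau)$. An integer $K\geqs1$ and a number $\eta\in(0,1]$ will be fixed later. In the two charts, define
\begin{equation}\label{fields}
\begin{array}{lll}
X_1^-=\partial_\tau,\quad&X_2^-=b(\tau)\partial_w+B(\tau)\partial_\mu,\quad&X_3^-=b(\tau)\partial_y,\\[3pt]
X_1^+=\partial_\theta,&X_2^+=b(\theta)\partial_w+y^KB(\theta)\partial_z,\quad&X_3^+=\eta\,b(\theta)\partial_y .
\end{array}
\end{equation}
Note that $X_1^-=X_1^+$ on the overlap. Let $\chi:\R\to[0,1]$ be smooth, equal to $0$ on $(-\infty,-1]$ and to $1$ on $[1,\infty)$, and analytic on $(-1,1)$. Then
\[
X_i:=(1-\chi(r))X_i^-+\chi(r)X_i^+
\]
are smooth vector fields on $M$.

\begin{proposition}\label{psys}
There are smooth vector fields $R_i$ such that the fields $Y_i:=X_i+y^KR_i$ are analytic and have the following properties.
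\begin{enumerate}
\item[(a)] $(1+|y|^K)(|R_i|+|\dd R_i|)\leqs1$, in the chart $M^-$ on $\{r\leqs1\}$ and in the chart $M^+$ on $\{r\geqs-1\}$.
\item[(b)] The $Y_i$ are everywhere independent and bracket generating.
\item[(c)] The system \eqref{sys} is complete.
\item[(d)] The critical values of $F$ lie on a properly embedded curve contained in $\{r<-1\}$.
\end{enumerate}
\end{proposition}

\begin{proof}
The set $\{y=0\}$ does not meet the overlap, so the $X_i$ are analytic near it. Identifying $M$ with $\R^4$ and applying Cartan's theorem with $\varphi=y^K$, we write $X_i=Z_i+y^KS_i$ with $Z_i$ analytic and $S_i$ smooth. Replace $S_i$ by an analytic approximation $S_i+R_i$. Then $Y_i$ is analytic, and $R_i$ can be taken as small as we wish in the sense of Whitney's theorem. In particular we can impose (a), since $\{r\leqs1\}\subset M^-$ and $\{r\geqs-1\}\subset M^+$ are closed in $M$.

\emph{(b)} On each compact set, both properties are open in some $C^k$ topology. It is therefore enough to check them for the $X_i$. The pair $(\dd w,\dd y)$ vanishes on $X_1\neq0$, and sends $X_2$ and $X_3$ to positive multiples of $(1,0)$ and $(0,1)$. This gives independence.

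In $M^-$, the field $X_2/\dd w(X_2)$ equals $\partial_w+c\,\partial_\mu$ modulo $\partial_\tau$, for a smooth function $c$. Brackets with $\partial_\tau$ produce the missing direction $\partial_\mu$ wherever some derivative $\partial_\tau^kc$, $k\geqs1$, is nonzero. On $\{r\leqs-1\}$ we have $\partial_\tau c=1$. On the part $|r|<1$ of a $\tau$-line, $c$ is analytic in $\tau$. It is not constant there, because $\partial_\tau c\to1$ as $r\to-1$. On $\{r\geqs1\}$, the $X_i$ have the same jets as the $X_i^+$. These span the same distribution as $\partial_\theta$, $\partial_y$, $\partial_w+\theta y^K\partial_z$, whose brackets produce $\partial_z$.

\emph{(c)} Consider a trajectory on $[0,t_*)$ with integrable control. The functions $\dd y(Y_i)$ are bounded, so $y$ is bounded along it. In the strip $\{|r|\leqs1\}$, the functions $b$ and $B$, evaluated at $\tau$ or at $\theta$, are $O(e^{-T})$. By \eqref{T} and (f1), $\dd\Psi$ and its inverse are $O(1+T^2)$. Hence $|\dot x|\leqs C|u|$ in the chart $M^-$ on $\{r\leqs1\}$, and in the chart $M^+$ on $\{r\geqs-1\}$. In particular $|\dot r|\leqs C|u|$ in the strip, which is therefore crossed only finitely many times. The trajectory eventually stays in one of these two closed sets. It has finite length in the corresponding chart, so it converges as $t\to t_*$.

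\emph{(d)} Write the distribution locally as $\ker\alpha$. A singular trajectory carries a nonzero adjoint covector that annihilates the $Y_i$. Differentiating this relation shows that $\dot x$ belongs almost everywhere to the kernel of $\dd\alpha|_{\ker\alpha}$. By \eqref{T}, the closed tube $\{|\tau|,|\mu|,|w|\leqs\frac1{10}\}\subset M^-$ lies in $\{r<-1\}$. For the $X_i$ we may take $\alpha=\dd\mu-\tau\,\dd w$ there, and the kernel is $\R\partial_y$. If the $R_i$ are small enough, the kernel for the $Y_i$ is spanned on the tube by a field $\partial_y+Z$, where $\dd y(Z)=0$ and $|Z|\leqs10^{-2}(1+y^2)^{-1}$. Its integral curve through $x_0$ is a graph over the whole $y$-axis and stays in the interior of the tube. Every singular trajectory from $x_0$ remains on this curve.
\end{proof}

\section{Differentiation and Estimates of the Endpoint Map}\label{S4}

Besides $K$ and $\eta$, we use parameters $\nu\in(0,1)$, $A>2$ and $0<\eps<\min(\nu^2,\frac1{10})$. They will be fixed in the order $K$, $\nu$, $A$, $\eta$, $\eps$. A further number $D\geqs1$ will depend on the path.

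\emph{The constants $C,c>0$, and those implied by $O(\cdot)$ and $\asymp$, are independent of all these parameters.} Constants $C_D$ may depend on $D$. ``For $L$ large'' means above a threshold that may depend on all the parameters.

We let $\Omega$ be the open ball of radius $\eps$ about the origin of $M^+$. By \eqref{T}, $\Omega\subset\{r>1\}$, so $\Omega$ consists of regular values. Endpoints and Gramians are expressed in the chart $M^+$.

\subsection{An explicit approximation}

For $u\in\U$, set $U(t):=\int_0^tu_1$ and
\[
\bar\mu:=\int_0^{1/2}B(U)u_2\,\dd t,\qquad
\bar w:=\int_0^{1/2}b(U)u_2\,\dd t,\qquad
\bar y:=\int_0^{1/2}b(U)u_3\,\dd t .
\]
When $\bar\mu>0$ and $\bar y>0$, set also $L:=1/\bar\mu$, $\Theta(t):=U(t)-L$,
\[
\hat w:=\int_{1/2}^1b(\Theta)u_2\,\dd t,\qquad \hat y:=\int_{1/2}^1b(\Theta)u_3\,\dd t,
\]
and
\begin{equation}\label{model}
\widehat F(u):=\big(\Theta(1),\ f(\bar\mu,\bar w,\bar y),\ \bar w+\hat w,\ \bar y+\eta\hat y\big)\in M^+ .
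\end{equation}
These are smooth functions of $u$. Unless stated otherwise, the derivatives of $f$ are evaluated at $(\bar\mu,\bar w,\bar y)$.

\begin{definition}
A control with $\bar\mu>0$ is \emph{admissible} if
\begin{enumerate}
\item[(A1)] $u_1=L(1+h)+\zeta$ with $\|h\|_\infty\leqs\frac1{10}$ and $\|\zeta\|\leqs2$, and $|\Theta(1)|\leqs1$;
\item[(A2)] $\|u_2\|\leqs\nu L^{1/2}$ and $\|u_3\|\leqs AL^{1/4}$;
\item[(A3)] $\bar y\geqs\frac14L^{-1/4}$.
\end{enumerate}
\end{definition}

Let $u$ be admissible, with $L$ large. By (A1),
\begin{equation}\label{clock}
|U(t)-Lt|\leqs\tfrac1{10}Lt+2\sqrt t,\qquad|\Theta(t)+L(1-t)|\leqs\tfrac1{10}L(1-t)+3 .
\end{equation}
Put $\omega(t):=e^{-L\min(t,1-t)}$. The functions $b$, $B$ and their first two derivatives, evaluated within distance $1$ of $U(t)$ for $t\leqs\frac12$ and of $\Theta(t)$ for $t\geqs\frac12$, are $O(\omega(t)^2)$. By (A2) and the Cauchy--Schwarz inequality,
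\begin{equation}\label{window}
\int_0^1\omega|u_2|\,\dd t\leqs\nu,\qquad\int_0^1\omega|u_3|\,\dd t\leqs AL^{-1/4}\leqs\nu .
\end{equation}
In particular, $\|\dd\bar\mu\|+\|\dd\bar y\|\leqs C$. Define
\[
\Gamma:=L\int_0^{1/2}\begin{pmatrix}B^2&Bb\\Bb&b^2\end{pmatrix}(U)\,\dd t,\qquad g^-:=\Gamma_{22},\qquad g^+:=L\int_{1/2}^1b(\Theta)^2\,\dd t .
\]
It follows from \eqref{clock} alone that
\begin{equation}\label{gram}
cI\leqs\Gamma\leqs CI,\qquad g^\pm\asymp1 .
\end{equation}
The upper bounds are clear. For the lower bound on $\Gamma$, note that $U\in[-1,1]$ when $Lt\in[0,\frac12]$, and $U\in[2,5]$ when $Lt\in[3,4]$. An affine function whose coefficient vector has norm one is at least $c$ in absolute value on one of these two ranges. For $g^+$, use that $|\Theta|\leqs5$ when $L(1-t)\leqs1$.

\begin{lemma}\label{lapp}
There is a choice of $K$, independent of the other parameters, such that every admissible $u$ with $L$ large satisfies $F(u)\in M^+$ and
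\[
|F(u)-\widehat F(u)|+\big\|\dd F|_u-\dd\widehat F|_u\big\|\leqs L^{-20}.
\]
\end{lemma}

\begin{proof}
Call a quantity \emph{negligible} if it is at most $L^{c_0-K/4}$ for $L$ large. Here the exponent $c_0$ is independent of the parameters and may increase from line to line.

Let $\xi(t)$, $t\leqs\frac12$, be the trajectory from $x_0$ of the fields $X_i^-$ in $M^-$, with control $u$. It ends at $(U(\frac12),\bar\mu,\bar w,\bar y)$. For $t\geqs\frac12$, let $\xi(t)$ be the trajectory in $M^+$ of the fields $X_i^+$ with the term $y^KB\partial_z$ removed, starting from $(\Theta(\frac12),f(\bar\mu,\bar w,\bar y),\bar w,\bar y)$. It ends at $\widehat F(u)$. We call these the model fields. Let $\mathcal B_t$ be the ball of radius $L^{-3}$ about $\xi(t)$ in the relevant chart. By \eqref{window}, $|y|\leqs CAL^{-1/4}$ on all these balls.

We claim that the $Y_i$ differ from the model fields by a negligible amount in $C^1(\mathcal B_t)$. Put $t_1:=L^{-7/8}$.

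If $t\leqs t_1$, then $|\tau|\leqs2L^{1/8}$ on $\mathcal B_t$, while $T\geqs1/y\geqs cL^{1/4}/A$ wherever $T$ is defined. Thus $r<-1$ and $X_i=X_i^-$ on $\mathcal B_t$. In the same way, $r>1$ and $X_i=X_i^+$ on $\mathcal B_t$ if $t\geqs1-t_1$. The remaining terms carry the factor $y^K$, and they are negligible by Proposition \ref{psys}(a).

If $t_1\leqs t\leqs1-t_1$, then $\omega(t)\leqs\exp(-L^{1/8})$. Hence $\mathcal B_t$ lies in the overlap, with $\mu=1/L+O(L^{-3})$ and, by (A3), $y\geqs\frac15L^{-1/4}$. There $T-1/\mu$ is smaller than any power of $1/L$ in $C^2$. By (f1), the first two derivatives of $\Psi$, $\Psi^{-1}$ and $r$ are bounded by a fixed power of $L$. By \eqref{clock}, $|\tau|$ and $|\theta|$ are both at least $\frac12L^{1/8}$. So $X_2^\pm$ and $X_3^\pm$ are negligible in $C^1$ in either chart, and so are the $y^KR_i$. This proves the claim.

The first model field is constant. The other two, with their first two derivatives, are $O(\omega(t))$ on $\mathcal B_t$. In view of \eqref{window} and $\|u\|_{L^1}\leqs CL$, Gr\"onwall's lemma applies on each half of $[0,1]$ with a bounded exponential factor. On $[0,\frac12]$ it shows that the true trajectory stays at a negligible distance from $\xi$, and hence inside the balls $\mathcal B_t$ if $K$ is large. It then shows that the fundamental matrices of the two linearized systems are bounded and differ negligibly. By variation of constants, the differentials with respect to $u$ of the two states at time $\frac12$ differ negligibly too.

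Applying $\Psi$ costs a fixed power of $L$, and replacing $T$ by $1/\mu$ in \eqref{Psi} is negligible. The same argument on $[\frac12,1]$ now shows that $F-\widehat F$ and its differential are negligible at $u$. It suffices to take $K\geqs4(c_0+21)$ for the largest exponent $c_0$ that occurred.
\end{proof}

We fix this $K$ and compute the adjoint of $\dd\widehat F$. Write $\dot b,\dot B$ for the derivatives of $b,B$. Given $p=(p_\theta,p_z,p_w,p_y)\in\R^4$, define successively
\begin{gather}
j(t):=\dot b(\Theta)(p_wu_2+\eta p_yu_3)\quad(t>\tfrac12),\qquad a:=p_\theta+\int_{1/2}^1j\,\dd t,\nonumber\\
q_\mu:=aL^2+p_zf_\mu,\qquad q_w:=p_w+p_zf_w,\qquad q_y:=p_y+p_zf_y,\label{jump}\\
j(t):=\big(q_\mu\dot B(U)+q_w\dot b(U)\big)u_2+q_y\dot b(U)u_3\quad(t<\tfrac12).\nonumber
\end{gather}

\begin{lemma}\label{lgrad}
Let $u$ be admissible with $L$ large. Then $v:=\dd\widehat F|_u^*p$ is given by
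\begin{equation}\label{grad}
v_1(t)=a+\int_t^{1/2}j,\qquad
(v_2,v_3)=\begin{cases}\big(q_\mu B(U)+q_wb(U),\ q_yb(U)\big),&t<\frac12,\\[2pt]
\big(p_wb(\Theta),\ \eta p_yb(\Theta)\big),&t>\frac12 .\end{cases}
\end{equation}
With $\Pi:=L^{-1}\max(|q_\mu|,|q_w|,|q_y|,|p_w|,|p_y|)$, one has
\begin{equation}\label{v1}
|v_1(t)-a|\leqs C\nu L\Pi\,\omega(t).
\end{equation}
Moreover, $u$ is regular and $\|G(u)^{-1}\|\leqs CL^4$.
\end{lemma}

\begin{proof}
Differentiate $\langle p,\widehat F\rangle$, using $\dd\Theta(t)=\dd U(t)+L^2\dd\bar\mu$. The coefficients of $\dd\bar\mu$, $\dd\bar w$, $\dd\bar y$ are $q_\mu$, $q_w$, $q_y$. After these three differentials are expanded, the terms involving $\dd U$ are $p_\theta\,\dd U(1)+\int_0^1j(t)\,\dd U(t)\,\dd t$. Hence $v_1(t)=p_\theta+\int_t^1j$, and \eqref{grad} follows. Since $|j|\leqs CL\Pi\,\omega^2(|u_2|+|u_3|)$, and $\omega\leqs\omega(t)$ between $t$ and $\frac12$, \eqref{window} gives \eqref{v1}.

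By \eqref{gram} and \eqref{grad}, the numbers $|q_\mu|,|q_w|,|q_y|,|p_w|$ are at most $CL^{1/2}\|v\|$. On $[0,\frac12]$, only $q_\mu,q_w,q_y$ enter the bound \eqref{v1}, so integrating over this interval gives $|a|\leqs C\|v\|$. Then \eqref{jump} bounds $|p_z|$ and $|p_y|$ by $CL^2\|v\|$, and the definition of $a$ does the same for $|p_\theta|$. Thus $\|\dd\widehat F|_u^*p\|\geqs cL^{-2}|p|$ for all $p$. By Lemma \ref{lapp}, the same holds for $F$.
\end{proof}

\subsection{Estimates along the path-lifting equation}

We consider $C^1$ paths $\gamma=(\gamma_\theta,\gamma_z,\gamma_w,\gamma_y)$ normalized as follows:
\begin{equation}\label{path}
\gamma:[-\delta,0]\to\Omega,\qquad\gamma_y(s)=-s,\qquad|\gamma'|\leqs D,\qquad\gamma_z'\geqs1/D .
\end{equation}
Along a solution $u(s)$ of the PLE with $F(u(s))=\gamma(s)$, put
\[
p:=G(u)^{-1}\gamma',\qquad v:=\dd\widehat F|_u^*p,\qquad V:=D+|\bar w'|+\frac{|L'|}{L}.
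\]

\begin{proposition}\label{pred}
Let $\nu$ be smaller than a suitable absolute constant. At any $s$ such that $u(s)$ is admissible with $L$ large, the following hold.
\begin{enumerate}
\item[(a)] $\|u'\|\leqs CDL^2$, $\ \|u'-v\|\leqs L^{-10}$, and $\|v_1-L'\|_\infty\leqs C\nu LV$.
\item[(b)] $(\|u_2\|^2)'\leqs C\eps LV$ and $(\|u_3\|^2)'\leqs C|s|L(1+AL^{-1/4}V)+1$.
\item[(c)] $L'\geqs-C_D-C\nu V$, and $|\bar w'-kf_w|\leqs C_D+C\nu V$ for some $k\in[0,CDL^3]$.
\item[(d)] If $|f_w|\geqs\frac12$, then $|L'|\leqs C_D$ and $f_w\bar w'>0$.
\end{enumerate}
\end{proposition}

\begin{proof}
Lemma \ref{lgrad} gives $|p|\leqs CDL^4$ and $\|u'\|^2=\langle p,\gamma'\rangle\leqs CD^2L^4$. By Lemma \ref{lapp} and (f1), each of
\begin{equation}\label{errors}
\|u'-v\|,\qquad|(\widehat F(u))'-\gamma'|,\qquad(|f_\mu+1|+|f_y|)\,(|p_z|+|\bar\mu'|+|\bar y'|)
\end{equation}
is at most $L^{-10}$. In particular $q_y=p_y+O(L^{-10})$.

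\emph{Bounds on the multipliers.} Put $S:=D+\Pi+|a|/L$. The first component of \eqref{model}, together with \eqref{v1}, gives
\begin{equation}\label{i1}
L'=a+O(D+\nu\Pi).
\end{equation}
Hence $\bar\mu'=-L'/L^2=O(S/L)=O(\nu S)$. We have $U'(t)=\int_0^tu_1'$ and $\Theta'(t)=\Theta'(1)-\int_t^1u_1'$, with $|\Theta'(1)|\leqs2D$. By \eqref{v1}, it follows that $\omega|U'|\leqs CS$ on $[0,\frac12]$ and $\omega|\Theta'|\leqs CS$ on $[\frac12,1]$.

Now differentiate the integrals defining $\bar\mu,\bar w,\bar y,\hat w,\hat y$. The terms containing $u_2'$ and $u_3'$ are given by \eqref{grad} and \eqref{errors}. Those containing $U'$ or $\Theta'$ are bounded by means of \eqref{window}. We obtain
\begin{align}
(\bar\mu',\bar w')^{\top}&=L^{-1}\Gamma\,(q_\mu,q_w)^{\top}+O(\nu S),\label{i2}\\
\gamma_w'-\bar w'&=L^{-1}g^+p_w+O(\nu S),\label{i3}\\
-1&=L^{-1}(g^-+\eta^2g^+)p_y+O(AL^{-1/4}S).\label{i4}
\end{align}
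By \eqref{gram}, these relations give $\Pi\leqs C(D+|\bar w'|+\nu S)$. By \eqref{i1}, $|a|/L\leqs|L'|/L+CS/L$. For small $\nu$ we conclude that
\[
S\leqs CV .
\]
The last estimate in (a) now follows from \eqref{v1} and \eqref{i1}.

\emph{Proof of (b).} Formula \eqref{grad} gives the identities
\[
\langle u_2,v_2\rangle=q_\mu\bar\mu+q_w\bar w+p_w\hat w,\qquad\langle u_3,v_3\rangle=q_y\bar y+\eta p_y\hat y .
\]
Since $|\gamma|<\eps$, Lemma \ref{lapp} and (f1) show that $\bar\mu,|\bar w|,|\hat w|\leqs4\eps$. So the first expression is $O(\eps LV)$. The second equals $p_y|s|+O(L^{-9})$, and $|p_y|\leqs CL(1+AL^{-1/4}V)$ by \eqref{i4}. Together with $\|u'-v\|\leqs L^{-10}$, this proves (b).

\emph{Proof of (c) and (d).} Put $P:=p_z/L$ and $\kappa:=(\Gamma^{-1})_{22}+1/g^+\asymp1$. By \eqref{jump}, $Pf_w=(q_w-p_w)/L$ and $a=P/L+O(V/L)$. Using \eqref{i1}--\eqref{i3} and the second component of \eqref{model}, we arrive at the reduced system
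\begin{equation}\label{reduced}
\begin{aligned}
\kappa\bar w'&=Pf_w+O(D+\nu V),\\
L'&=P/L+O(D+\nu V),\\
\gamma_z'&=f_w\bar w'+L'/L^2+O(L^{-10}).
\end{aligned}
\end{equation}
Let $\lambda:=|f_w|+L^{-2}\leqs5$. For small $\nu$, the first two lines give $V\leqs C(D+|P|\lambda)$. Substituting them into the third line yields
\[
\gamma_z'=P\Big(\frac{f_w^2}{\kappa}+\frac1{L^3}\Big)+O\big(D\lambda+\nu|P|\lambda^2\big).
\]
The coefficient of $P$ is at least $c\lambda^2$, so the last error term can be absorbed.

If $P\leqs0$, we get $1/D+c|P|\lambda^2\leqs CD\lambda$. This forces $\lambda\geqs cD^{-2}$, and then $|P|\leqs CD^3$. Thus $P\geqs-C_D$ in all cases, and \eqref{reduced} gives (c) with $k=\max(P,0)/\kappa$.

If $|f_w|\geqs\frac12$, the same identity gives $|P|\leqs CD$. Then $V$ and $|L'|$ are at most $C_D$, and the third line of \eqref{reduced} gives $f_w\bar w'\geqs1/D-C_DL^{-2}>0$.
\end{proof}

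\section{Proof of the Main Theorem}\label{S5}

We call a control $u^0$ \emph{prepared} if $F(u^0)\in\Omega$, $\bar\mu>0$ and
\begin{equation}\label{prep}
\begin{gathered}
\|u^0_1-L\|<1,\qquad|\Theta(1)|<1,\qquad\|u^0_2\|^2<\eps L,\qquad\|u^0_3\|<2L^{1/4},\\
\bar y>\tfrac14L^{-1/4},\qquad1<y(F(u^0))\,L^{1/4}<\tfrac32 .
\end{gathered}
\end{equation}
Prepared controls are admissible, and they form an open subset of $\U$.

\subsection{Blow-up from prepared controls}

\begin{proposition}\label{pblow}
The parameters $\nu,A,\eta,\eps$ can be fixed so that the following holds. For every $D\geqs1$ there is $\delta_D>0$ such that, if $0<\delta<\delta_D$, if $\gamma$ satisfies \eqref{path}, and if $u^0\in F^{-1}(\gamma(-\delta))$ is prepared, then the solution of the PLE with $u(-\delta)=u^0$ exists on $[-\delta,0)$ and $\|u(s)\|\asymp|s|^{-4}$. This remains true if $\eps$ is decreased.
\end{proposition}

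\begin{proof}
Set $\Lambda(s):=|s|L(s)^{1/4}$ and
\[
h(s):=\frac1{L(s)}\int_{-\delta}^s(v_1-L'),\qquad\zeta(s):=u_1^0-L(-\delta)+\int_{-\delta}^s(u_1'-v_1),
\]
so that $u_1=L(1+h)+\zeta$. As long as the solution exists and $\bar\mu,\bar y>0$, the functions $h$ and $\zeta$ depend continuously on $s$, in $L^\infty$ and $L^2$ respectively.

Let $I=[-\delta,s^\sharp)$ be the largest such interval in $[-\delta,0)$ on which (A1)--(A3) hold with this $h$ and this $\zeta$, and on which
\begin{equation}\label{boot}
\tfrac12\leqs\Lambda\leqs2 .
\end{equation}
By \eqref{prep}, $s^\sharp>-\delta$. On $I$ we have $L\geqs(2\delta)^{-4}$, so Proposition \ref{pred} applies when $\delta_D$ is small. We show that all the inequalities defining $I$ hold with a margin.

\medskip
\emph{Step 1: total variation.} We claim that, for $s_1<s_2$ in $I$,
\begin{equation}\label{var}
\int_{s_1}^{s_2}V\,\dd s\leqs1+2\log\frac{L(s_2)}{L(s_1)} .
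\end{equation}
Cut $[s_1,s_2]$ into finitely many consecutive intervals $J=[\sigma_0,\sigma_1]$ of length $L_J^{-8}$, where $L_J:=L(\sigma_0)$. The last interval may be shorter. By Proposition \ref{pred}(a), $|\bar\mu'|+|\bar y'|\leqs CDL^2$. Hence $L\asymp L_J$ on $J$, and $\bar\mu,\bar y$ vary there by at most $CDL_J^{-6}$.

Let $\phi(w):=f_w(\bar\mu(\sigma_0),w,\bar y(\sigma_0))$. By (f1), $|f_w-\phi(\bar w)|\leqs CDL_J^{-5}$ on $J$. Proposition \ref{pred}(c) therefore gives
\[
|\bar w'-k\phi(\bar w)|\leqs C_D+C\nu V,\qquad k\geqs0 .
\]
Consequently $|\bar w'|\leqs\operatorname{sign}(\phi(\bar w))\,\bar w'+2(C_D+C\nu V)$. A primitive of $\operatorname{sign}\phi$ is $1$-Lipschitz, so
\[
\int_J|\bar w'|\leqs|\bar w(\sigma_1)-\bar w(\sigma_0)|+\int_J(C_D+C\nu V).
\]
By Lemma \ref{lapp} and (f1),
\begin{equation}\label{zw}
\gamma_z=\bar w-1/L+O(L^{-20}).
\end{equation}
The increment of $\bar w$ on $J$ is thus at most $D|J|+\int_JV/L+CL_J^{-20}$ in absolute value. The last term is at most $|J|$, except possibly for the last interval, where it is at most $\delta$. Summing over $J$ gives
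\[
\int_{s_1}^{s_2}|\bar w'|\leqs C_D\delta+C\nu\int_{s_1}^{s_2}V .
\]
Next, $|L'|=L'+2\max(-L',0)$, so the first inequality of Proposition \ref{pred}(c) gives
\[
\int_{s_1}^{s_2}\frac{|L'|}L\leqs\log\frac{L(s_2)}{L(s_1)}+C_D\delta+C\nu\int_{s_1}^{s_2}V .
\]
Adding these two estimates proves \eqref{var}, if $\nu$ is below an absolute constant and $\delta_D$ is small.

We can rewrite \eqref{var} as $L(s_1)\leqs L(s_2)\exp\big(\frac12-\frac12\int_{s_1}^{s_2}V\big)$. It follows that
\begin{equation}\label{weights}
L(s_1)\leqs2L(s_2),\qquad\int_{-\delta}^sLV\leqs CL(s),\qquad\int_{-\delta}^sL^{1/2}V\leqs CL(s)^{1/2}.
\end{equation}

\emph{Step 2: admissibility.} Proposition \ref{pred}(a) and \eqref{weights} give $\|h\|_\infty\leqs C\nu$ and $\|\zeta\|\leqs\frac32$. We now fix $\nu$ so small that all earlier requirements hold and $\|h\|_\infty\leqs\frac1{20}$. Also $|\Theta(1)|\leqs\eps+L^{-20}\leqs\frac12$.

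By Proposition \ref{pred}(b) and \eqref{boot},
\[
(\|u_3\|^2)'\leqs C|s|^{-3}+CAL^{1/2}V .
\]
Integrating, and using \eqref{prep}, \eqref{boot} and \eqref{weights}, we get $\|u_3\|^2\leqs C(1+A)L^{1/2}$. We fix $A$ so large that this is at most $\frac12A^2L^{1/2}$.

By \eqref{window} and \eqref{boot}, $|\hat y|\leqs CA|s|$. Since $\bar y+\eta\hat y=|s|+O(L^{-20})$, we can fix $\eta$ so small that
\begin{equation}\label{sense}
0.9\,|s|\leqs\bar y\leqs1.1\,|s| .
\end{equation}
In particular $\bar y\geqs0.45\,L^{-1/4}$.

Finally, Proposition \ref{pred}(b), \eqref{prep} and \eqref{weights} give $\|u_2\|^2\leqs C\eps L$. We take $\eps$ so small that this is at most $\frac12\nu^2L$. None of these choices depends on $D$.

\medskip
\emph{Step 3: upper bound for $\Lambda$.} If $\Lambda\geqs\frac32$, then $\bar y^4\geqs(1.35)^4\bar\mu>2\bar\mu$ by \eqref{sense}. By (f2) and Proposition \ref{pred}(d), $|L'|\leqs C_D$, so
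\[
(\log\Lambda)'=-\frac1{|s|}+\frac{L'}{4L}<0 .
\]
Since $\Lambda(-\delta)<\frac32$, it follows that $\Lambda\leqs\frac32$ on $I$.

\medskip
\emph{Step 4: lower bound for $\Lambda$.} Suppose that $\Lambda(s_2)=0.6$ for some $s_2\in I$. Since $\Lambda(-\delta)>1$, there is a last time $s_1<s_2$ at which $\Lambda=0.9$. Put $L_1:=L(s_1)$ and $\mu_1:=2/L_1$. By \eqref{sense} and \eqref{weights},
\[
\bar y^4\leqs\bar\mu\leqs\mu_1\qquad\text{on }[s_1,s_2].
\]
Choose $w_*\in(\bar w(s_1),\bar w(s_1)+\mu_1)$ as in (f3). Whenever $\bar w=w_*$ on $[s_1,s_2]$, we have $f_w\leqs-\frac12$, and hence $\bar w'<0$ by Proposition \ref{pred}(d). So $\bar w$ cannot reach $w_*$ from below, and $\bar w(s_2)-\bar w(s_1)<2/L_1$. By \eqref{zw},
\[
\frac{s_2-s_1}D\leqs\gamma_z(s_2)-\gamma_z(s_1)\leqs\frac4{L_1}.
\]
As $|s_1|=0.9\,L_1^{-1/4}$ and $L_1$ is large, we deduce that $|s_2|\geqs0.99\,|s_1|$. Together with $L(s_2)\geqs L_1/2$, this gives $\Lambda(s_2)\geqs0.99\cdot0.9\cdot2^{-1/4}>0.7$, a contradiction. Thus $\Lambda>0.6$ on $I$.

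\medskip
\emph{Step 5: conclusion.} Suppose that $s^\sharp<0$. Then $L$, and therefore $\|u'\|$, is bounded on $I$. So $u$ has a limit at $s^\sharp$, with $\bar\mu,\bar y>0$. This limit is regular, since $\gamma(s^\sharp)\in\Omega$, and the solution extends beyond $s^\sharp$. By Steps 2--4 and continuity, the inequalities defining $I$ still hold slightly beyond $s^\sharp$. This contradicts the maximality of $I$.

Hence $I=[-\delta,0)$. By (A1), (A2) and \eqref{boot}, $\|u\|\asymp L\asymp|s|^{-4}$.
\end{proof}

\subsection{Proof of Theorem \ref{t1}}

Assertions (i) and (ii) follow from Proposition \ref{psys}, since $\Omega\subset\{r>1\}$.

We first show that, for $\eps$ small enough, every point $x\in\Omega$ whose $y$-coordinate $\delta>0$ is small enough is the endpoint of a prepared control. Put $L:=3\delta^{-4}$, and let $\xi=(\xi_\theta,\xi_z,\xi_w,\xi_y)$ range over the closed ball $|\xi-x|\leqs L^{-20}$. Since $\xi_y^4\geqs2/L$, property (f2) gives a unique $w_\xi$, continuous in $\xi$, with $f(1/L,w_\xi,\xi_y)=\xi_z$. By (f1), $|w_\xi|\leqs2\eps$.

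Take $u_1\equiv L+\xi_\theta$. This determines $U$, $\Theta=U-L$, $\Gamma$ and $g^\pm$, and \eqref{gram} holds. Set
\[
(u_2,u_3):=\begin{cases}
L\Big(\big(B(U),b(U)\big)\,\Gamma^{-1}(1/L,w_\xi)^\top,\ \ \xi_y\,b(U)/g^-\Big),&t<\frac12,\\[4pt]
L\big((\xi_w-w_\xi)\,b(\Theta)/g^+,\ \ 0\big),&t>\frac12 .
\end{cases}
\]
The resulting control $u^\xi$ depends continuously on $\xi$. It satisfies $\bar\mu=1/L$, $\bar w=w_\xi$, $\bar y=\xi_y$ and $\widehat F(u^\xi)=\xi$. Moreover $\|u_2\|^2\leqs C\eps^2L<\eps L$, once $\eps$ is below an absolute constant. As $\delta\to0$ we have $g^-\to\sqrt{\pi/8}$, so
\[
L^{-1/2}\|u_3\|^2=L^{1/2}\xi_y^2/g^-\longrightarrow\sqrt{24/\pi}<4 .
\]
Thus $u^\xi$ is admissible for small $\delta$. By Lemma \ref{lapp}, the map $\xi\mapsto x+\xi-F(u^\xi)$ sends the ball into itself. Brouwer's theorem provides $\xi$ with $F(u^\xi)=x$. Since $\delta L^{1/4}=3^{1/4}\in(1,\frac32)$, this control is prepared.

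Now let $\gamma$ satisfy \eqref{cross}. On a compact neighborhood of $s_*$, we can take $-y(\gamma)$ as the new parameter. The two inequalities in \eqref{path} then hold strictly for some $D$. If $s_0<s_*$ is close enough to $s_*$, then $\delta:=y(\gamma(s_0))<\delta_D$, and $\gamma(s_0)$ is the endpoint of a prepared control $u^0$. Proposition \ref{pblow} gives $\|u(s)\|\asymp y(\gamma(s))^{-4}$ on $[s_0,s_*)$. This is (iii), with constants depending on $\gamma$.

If $(\tilde u^0,\tilde\gamma)$ is close enough to $(u^0,\gamma)$, then $\tilde u^0$ is still prepared and $y(\tilde\gamma(s_0))<\delta_D$. The path $\tilde\gamma$ still lies in $\Omega$ and crosses $H$. Reparametrized by $-y$ up to that crossing, it satisfies \eqref{path} with the same $D$. Proposition \ref{pblow} applies again and gives (iv). \hfill$\Box$

\section{Application and Conclusion}\label{S6}

We record three consequences for motion planning, all for the system of Theorem \ref{t1}. Gramians are now computed in the standard coordinates of $\R^4$.

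The simplest choice of path is the segment from $F(u^0)$ to the target $x_1$. With $s=1-e^{-\sigma}$, the PLE becomes the continuous Newton method
\begin{equation}\label{newton}
\frac{\dd u}{\dd\sigma}=\dd F|_u^*\,G(u)^{-1}\big(x_1-F(u)\big),\qquad u(0)=u^0 .
\end{equation}

\begin{corollary}
There are nonempty open sets $\mathcal O\subset\U$ and $O\subset\R^4$ such that, for all $u^0\in\mathcal O$ and $x_1\in O$, the solution of \eqref{newton} tends to infinity in finite time.
\end{corollary}

\begin{proof}
Apply Theorem \ref{t1} to a short segment in $\Omega$ satisfying \eqref{cross}. The segment from $F(u^0)$ to $x_1$ depends continuously on $(u^0,x_1)$ in the $C^1$ topology, and it meets $H$ before its end.
\end{proof}

Convergence proofs for the HCM usually establish \eqref{hlb} over the complement of an exceptional set, which the path is then asked to avoid. Here such a set cannot be small.

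\begin{corollary}
Let $\Sigma\subset\R^4$ be closed. Suppose that, for each compact $Q$ disjoint from $\Sigma$, a bound \eqref{hlb} holds on $F^{-1}(Q)$ with some $\beta$ as in Theorem \ref{hl}. Then $\Sigma$ contains the hypersurface $H$, although the critical values lie on a curve.
\end{corollary}

\begin{proof}
Otherwise some short path satisfying \eqref{cross} avoids $\Sigma$, and Theorem \ref{hl} contradicts Theorem \ref{t1}(iii).
\end{proof}

The behavior of regularized versions of the PLE as the regularization vanishes is raised in \cite[Section 5]{cjt}. For the Tikhonov regularization, no uniform bound is possible, even for generic data.

\begin{corollary}
Let $(u^0,\gamma)$ belong to the open set of Corollary \ref{c1}. For $\alpha>0$, let $u^\alpha$ solve $u'=\dd F|_u^*(G(u)+\alpha I)^{-1}\gamma'$ with $u(0)=u^0$. Then $\max_{s\in[0,1]}\|u^\alpha(s)\|\to\infty$ as $\alpha\to0$.
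\end{corollary}

\begin{proof}
The right-hand side is bounded by $|\gamma'|/(2\sqrt\alpha)$, so $u^\alpha$ exists on $[0,1]$. Let $u$ solve \eqref{ple}, and let $s_1$ precede its blow-up time. Near the compact set $u([0,s_1])$ the Gramian is uniformly invertible, so $u^\alpha(s_1)\to u(s_1)$ by continuous dependence on parameters. Now let $s_1$ tend to the blow-up time.
\end{proof}

In conclusion, analyticity, completeness, the bracket-generating condition and a small set of critical values do not together make the continuation method converge for generic data. Some further hypothesis, or a change in the method, is necessary.

The construction leaves the following questions open.
\begin{enumerate}
\item \emph{Generic systems.} Our estimates tolerate perturbations $y^KR_i$ of the vector fields, as in Proposition \ref{psys}(a), but not arbitrary ones. Is the PLE generically solvable for generic vector fields, or for all systems of step two?
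\item \emph{Compact or algebraic systems.} The corrugation has finer and finer scales, placed farther and farther away in the state space. Can persistent blow-up occur on a compact manifold, or for polynomial vector fields?
\item \emph{Dimension three.} The mechanism uses three coordinates transverse to the long orbits. We do not know whether it has a counterpart for two inputs on $\R^3$.
\end{enumerate}

\end{document}
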